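# THE SMALLEST LOSS THAT CAN BE ASSESSED WITHOUT NORMALITY: A CONVERSE FOR STEIN ESTIMATES AND GENERALIZED CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

Short title: Assessable Loss

AMS Subject Classification: Primary 62G05, 62C12; Secondary 62G15, 62J07

Keywords and Phrases: confidence sets; generalized cross-validation; leave-one-out prediction; loss estimation; lower bounds; Stein estimates.

## SUMMARY

Li (1985) showed that the true loss of a Stein estimate can be estimated consistently when the errors are independent, with known common variance and bounded fourth moments and densities. The errors need be neither normal nor identically distributed. We ask how accurate an estimate with this property can be.

Take unit variance, and let the means be a stationary sequence plus an arbitrarily small amount of normal white noise. Suppose that some statistic is consistent for the loss of an estimate, for all means and all sequences of error laws in a small neighborhood of the normal. Then, even under normal errors, the limiting risk of the estimate is at least $1-E(1/V)$, where $V$ is the variance of one observation given all the others. For ergodic means of finite variance, a single Stein estimate, chosen by generalized cross-validation among nonlinear rules, attains this bound. The white component cannot be dropped.

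Under uniform consistency, the formula extends to arbitrary bounded signals, with an arbitrarily small change in the white component. In the stationary case, each further known error moment buys exactly one polynomial degree. Finally, for independent and identically distributed means, no confidence ball that is valid throughout Li's model is asymptotically smaller than his.

## 1. Introduction

Suppose that
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the errors are independent, with mean 0 and a known variance, taken to be 1. The true loss of an estimate $\hat\mu=\hat\mu_n(y)$ is $L_n=n^{-1}\|\hat\mu-\mu\|^2$. Starting from Stein (1981), Li (1985) attached to each nonzero matrix $A$ the pair
$$\tilde\mu=y-\frac{\operatorname{tr}A}{\|Ay\|^2}Ay,\qquad \mathrm{SURE}=1-\frac{(\operatorname{tr}A)^2}{n\|Ay\|^2}. \tag{1.2}$$
Choosing $A$ by minimizing SURE is the generalized cross-validation (G.C.V.) of Craven and Wahba (1979). Li's Theorem 3.1 states that $\mathrm{SURE}-L_n\to0$ in probability, uniformly in $\mu\in R^n$, under two conditions:

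(A.1) $E\varepsilon_i^4\le m$ for all $i$;

(A.2) the $\varepsilon_i$ have densities bounded by a constant $K$.

The shapes of the error laws are unknown and may change with $i$. We ask how far one can improve on (1.2) while keeping this guarantee, if both the estimate and the statistic reporting its loss may be arbitrary Borel functions of the data.

Call a sequence of estimates *assessable* over a class of error laws if there are statistics $T_n$ such that $T_n-L_n\to0$ in probability, for every fixed sequence $\mu_1,\mu_2,\dots$ and every fixed sequence of laws from the class. Call it *uniformly assessable* if the convergence is uniform over the means and the laws. We use two classes of laws with mean 0 and variance 1:

- $\mathcal E(m)$ consists of those with fourth moment at most $m$.
- $\mathcal N(\kappa)$, $0<\kappa\le1$, consists of those with a density $f$ satisfying $|f/\phi-1|\le\kappa$, where $\phi$ is the standard normal density.

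The laws in $\mathcal N(\kappa)$ satisfy (A.1) and (A.2).

Accuracy will be measured under normal errors, in the model
$$\mu_i=\theta_i+\tau\xi_i,\qquad \xi_i,\ \varepsilon_i\ \text{ i.i.d. } N(0,1),\ \text{ independent of }\theta. \tag{1.3}$$
Let $(\theta_i)_{i\in\mathbb Z}$ be stationary. Write $y_{-i}$ for the observations other than $y_i$, and put
$$V=\operatorname{Var}(y_0\mid y_{-0})\in[1,\infty],\qquad \rho=1-E(1/V). \tag{1.4}$$
Our main result is that, for $\tau>0$, no estimate assessable over $\mathcal N(\kappa)$ has limiting risk below $\rho$. When $\theta$ is ergodic with finite variance, $\rho$ is attained.

By the identity of Brown (1971), the Bayes risk is $1-EI$, where $I$ is the Fisher information for location of the law of $y_0$ given $y_{-0}$. So the price of assessability is that Fisher information is replaced by reciprocal variance.

**Example 1. Gaussian means.** Here $I=1/V$, and nothing is lost.

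**Example 2. Two-valued means.** Let the $\theta_i$ be independent and equal to $\pm3$ with equal probabilities. For small $\tau$, the rule $3\operatorname{sign}(y_i)$ has risk below $0.05$. Every assessable estimate has limiting risk above $0.9$.

**Example 3. Sparse means.** Let the $\theta_i$ be independent, Cauchy with probability $p>0$ and zero otherwise. Then $\rho=1$, so no assessable estimate improves on the raw data. Soft or hard thresholding at any fixed positive level has risk below 1 when $p$ and $\tau$ are small. Hence no statistic is consistent for its loss over $\mathcal N(\kappa)$.

Earlier work gives sufficient conditions for loss estimation. For normal errors, Bellec and Zhang (2021) bound the error of SURE for general weakly differentiable estimates. Fathi, Goldstein, Reinert and Saumard (2022) bound its bias under other laws. Closest to our construction are Cha and Moon (2018, 2019). They observed that a rule whose $i$th coordinate is affine in $y_i$ has an unbiased risk estimate requiring only the error variance, and they treated quadratic rules under symmetric errors.

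Batson and Royer (2019) and Tachella, Davies and Jacques (2025) find the best estimate within a constrained class suited to a given criterion. Our lower bounds fix neither the class nor the criterion. They resemble the finite sample fact that unbiasedness under all error laws forces linearity (Portnoy 2022). The idea that one law for the data may arise from several pairs of source and channel appears, for finite alphabets, in Gemelos, Sigurjónsson and Weissman (2006).

Section 2 explains the form of the bound. Section 3 states it, attains it, and shows that $\tau>0$ is needed. Section 4 removes stationarity, Section 5 allows more moments to be known, and Section 6 treats confidence sets. The proofs are in Section 7. Our lower bounds use the freedom, present in Li's model, for the error law to vary with $i$. We do not claim them for the smaller model of identically distributed errors.

## 2. Two reasons for the bound: heuristics

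Consider first the estimate $y_i-b(y_i-a)$, where $a$ and $b$ are functions of $y_{-i}$. Its conditional risk given $y_{-i}$ is
$$1-2b+b^2E[(y_i-a)^2\mid y_{-i}],$$
whatever the shape of the errors. The best $a$ is the leave-one-out prediction. The best $b$ is the reciprocal of the prediction variance. These choices give (1.4).

To see why nothing better should be possible, let the $\mu_i$ be i.i.d. with a law in $\mathcal N(\kappa)$, and let the errors be normal. Exchanging the roles of $\mu$ and $\varepsilon$ leaves $y$ unchanged. So one statistic $T_n$ must be consistent for both $n^{-1}\|\hat\mu-\mu\|^2$ and $n^{-1}\|\hat\mu-\varepsilon\|^2$. Their sum is at least $\|\mu-\varepsilon\|^2/(2n)$, which tends to 1. Thus $L_n\ge\frac12-o_p(1)$, and $\frac12$ is the limiting loss of (1.2) with $A=I$.

In general we exchange only a small part of signal and error, by an amount that varies with $i$. This forces the average response of $\hat\mu_i$ to $y_i$ to be affine.

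## 3. The lower bound and an estimate which attains it

**Theorem 3.1.** *In model (1.3), let $\theta$ be stationary and $\tau>0$. If an estimate is assessable over $\mathcal N(\kappa)$ for some $\kappa>0$, then*
$$\liminf_{n\to\infty}E\min(L_n,1)\ge\rho .$$

No moment condition on $\theta$ and no uniformity in $\mu$ is required.

To attain the bound, we apply the recipe (1.2) to nonlinear residuals. Given functions $a_i,b_i$ of $y_{-i}$, put $g_i=b_i(y_i-a_i)$ and
$$\tilde\mu=y-\frac{\sum b_i}{\|g\|^2}\,g,\qquad \mathrm{GCV}=\frac{n^{-1}\|g\|^2}{(n^{-1}\sum b_i)^2},\qquad \mathrm{SURE}=1-\frac1{\mathrm{GCV}}. \tag{3.1}$$
If $g=0$, set $\tilde\mu=y$ and $\mathrm{GCV}=\infty$.

**Lemma 3.1.** *Suppose that $a_i$ and $b_i$ depend only on the $y_j$ with $0<|j-i|\le D$, and that $|a_i|\le D$ and $1/D\le b_i\le1$. There is a constant $C(D)\ge1$ such that, for errors in $\mathcal E(m)$, all $\mu\in R^n$ and $0<\delta\le1$, the loss of (3.1) satisfies*
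$$P\{|\mathrm{SURE}-L_n|>\delta\}\le C(D)\,m/(n\delta^2).$$

We let the neighborhoods grow slowly, as in the universal denoiser of Weissman et al. (2005). Let $\mathcal G_d$ be the finite $\sigma$-field generated by the events $\{y_j\ge l2^{-d}\}$, for integers $0<|j|\le d$ and $|l|\le d2^d$. A *rule* is a pair $(a,b)$ of rational-valued functions, measurable for some $\mathcal G_d$, with $0<b\le1$. We apply it at each $i$ by shifting, with missing observations replaced by 0.

List the rules as $h=1,2,\dots$, and let $C_h$ be their constants in Lemma 3.1. Let $H_n$ be the largest $H$ with $C_1+\dots+C_H\le\log n$, or 1 if there is none. Let $\hat h$ minimize $\mathrm{GCV}(h)$ over $h\le H_n$, and let $\tilde L_n$ be the loss of $\tilde\mu(\hat h)$.

**Theorem 3.2.** (i) *The estimate $\tilde\mu(\hat h)$ is uniformly assessable over every $\mathcal E(m)$. For $\log n\ge C_1$ and $0<\delta\le1$,*
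$$P\{|\mathrm{SURE}(\hat h)-\tilde L_n|>\delta\}\le m\log n/(n\delta^2).$$

(ii) *In model (1.3), let $\theta$ be stationary and ergodic with finite variance, and let $\tau>0$. Then $\tilde L_n\to\rho$ in probability. Every estimate assessable over some $\mathcal N(\kappa)$ satisfies $P\{L_n<\rho-\delta\}\to0$ for each $\delta>0$.*

The estimate uses neither $\tau$ nor the law of $\theta$. Its minimized G.C.V. score tends to the harmonic mean of $V$.

The condition $\tau>0$ excludes exact relations among the means, which would expose part of the error.

**Example 4. Replication.** Let $\tau=0$. Let $\theta$ consist of independent fair signs, each repeated twice, with a uniformly random phase. This sequence is stationary, ergodic and bounded. Section 7.5 gives an estimate that is uniformly assessable over every $\mathcal E(m)$ and whose loss tends to a constant below $\rho$.

## 4. Means which are not stationary

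Let $\theta$ now have an arbitrary law $\pi_n$ on $[-B,B]^n$, with $B$ fixed. This allows global structure, such as that of a low rank matrix. In model (1.3), put
$$\rho_n(\tau)=1-\frac1n\sum_{i=1}^nE\,\frac1{\operatorname{Var}(y_i\mid y_{-i})}.$$
Increasing $\tau$ amounts to adding independent noise to the data. So $\rho_n$ is nondecreasing, by the conditional variance formula and Jensen's inequality.

**Theorem 4.1.** *Fix $0<\tau'<\tau<\tau''$, and compute risks in model (1.3) at $\tau$.*

(i) *Every estimate that is uniformly assessable over some $\mathcal N(\kappa)$ satisfies $EL_n\ge\rho_n(\tau')-o(1)$.*

(ii) *There is an estimate, depending on $\pi_n,B,\tau,\tau''$, that is uniformly assessable over every $\mathcal E(m)$ and satisfies $EL_n\le\rho_n(\tau'')+o(1)$.*

Suppose that $\rho_n$ converges pointwise, as it does along a subsequence by Helly's theorem. At each continuity point $\tau>0$, the limit is then exactly the infimum of the limiting risks of uniformly assessable estimates.

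## 5. Further known moments

For $k\ge1$, let $\mathcal N_k(\kappa)$ consist of the laws in $\mathcal N(\kappa)$ whose first $k+1$ moments are those of $\phi$. Let $\mathcal E_k(m)$ consist of all laws with these moments and with $(2k+2)$th moment at most $m$. For stationary $\theta$, put
$$\rho_k=\inf E(\varepsilon_0-q)^2,$$
where $q$ runs over the square integrable variables of the form $\sum_{j=0}^kc_j(y_{-0})y_0^j$.

**Theorem 5.1.** *In model (1.3), let $\theta$ be stationary and $\tau>0$.*

(i) *Every estimate assessable over some $\mathcal N_k(\kappa)$ satisfies $\liminf E\min(L_n,1)\ge\rho_k$.*

(ii) *There is one estimate, uniformly assessable over every $\mathcal E_k(m)$, whose loss tends to $\rho_k$ in probability whenever $\theta$ is ergodic and $E\theta_0^{2k}<\infty$.*

No finite number of moments gives back the Bayes risk, unless the density $p$ of $y_0$ given $y_{-0}$ is almost surely normal. Indeed, the variables $q$ form a closed subspace of $L^2$. So equality requires $E(\varepsilon_0\mid y)=-(\log p)'(y_0)$ to be a polynomial in $y_0$. Since $p$ is integrable and $(\log p)''\ge-1$, the polynomial $\log p$ must be quadratic.

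## 6. Confidence sets

A confidence ball $\{\mu:n^{-1}\|\hat\mu-\mu\|^2\le R_n\}$ needs only an upper bound on the loss, so it might escape the preceding results. Call it *honest* at level $1-\alpha$ if
$$\liminf_n\ \inf_{\mu\in R^n}P\{L_n\le R_n\}\ge1-\alpha$$
for every error sequence satisfying (A.1) and (A.2) with some $m$ and $K$. Li (1989) and Beran and Dümbgen (1998) study the $n^{-1/2}$ term of the squared radius. The next theorem concerns its leading term.

**Theorem 6.1.** *Let $\mu_i=f_{n,i}+\theta_i$, where the $f_{n,i}$ are constants and the $\theta_i$ are i.i.d. with any law. Let the errors be standard normal and independent of $\theta$, and put $V=1+\operatorname{Var}\theta_1\le\infty$. Every honest ball satisfies*
$$\limsup_n P\{R_n\le1-1/V-\delta\}\le\alpha\qquad\text{for each }\delta>0.$$

No white component is needed here. By Li's theorem, the ball centered at (1.2) with $R_n=\mathrm{SURE}+\delta$ is honest. Suppose that $V<\infty$ and $A=I-M$, where the smoother $M$ satisfies $n^{-1}E\|My-Ey\|^2\to0$. Then $\operatorname{tr}A/n\to1$ and $\|Ay\|^2/n\to V$, so $\mathrm{SURE}\to1-1/V$. Thus the constant is attained.

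The proof rests on the following decomposition.

**Lemma 6.1.** *Let $X$ be bounded, with mean 0 and variance $V>1$. There is a bounded variable $W$, jointly distributed with $X$, such that*
$$E(X\mid W)=W,\qquad \operatorname{Var}(X\mid W)=1,\qquad E(W\mid X)=(1-1/V)X. \tag{6.1}$$

## 7. Proofs

### 7.1. Different errors with the same data

Let $\Psi_k$ be the set of bounded, compactly supported functions $\psi$ with $\int x^j\psi(x)\,dx=0$ for $0\le j\le k$. Write $\gamma_j=\int x^j\phi(x)\,dx$.

**Lemma 7.1.** *For each $\psi\in\Psi_k$ there is a bounded, compactly supported $\Delta(u,e)$ such that, for all $x$ and $u$,*

(a) $\int\Delta(x-e,e)\,de=0$;

(b) $\int(e^j-\gamma_j)\Delta(u,e)\,de=0$ for $j\le k+1$;

(c) $\int e\,\Delta(x-e,e)\,de=\psi(x)$.

*Proof.* The conditions are linear in $(\Delta,\psi)$. All auxiliary functions below can be taken to be polynomials restricted to $[0,1]$.

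If $\psi\in\Psi_{k+1}$, take $\Delta(u,e)=\alpha(u)\psi(u+e)$, where $\int\alpha=0$ and $\int u\alpha(u)\,du=-1$. Each condition follows by substitution.

Since $\Psi_{k+1}$ has codimension one in $\Psi_k$, it remains to realize one $\psi\in\Psi_k$ with $\int x^{k+1}\psi\ne0$. Choose $f_0$ with moments $\gamma_0,\dots,\gamma_{k+1}$. Choose $f_1\in\Psi_{k+1}$ with $\int e^{k+2}f_1(e)\,de=1$. Put
$$\Delta(u,e)=f_0(u)f_1(e)-f_1(u)f_0(e).$$
Antisymmetry gives (a), and the moments of $f_0$ and $f_1$ give (b). The function $\psi$ defined by (c) satisfies
$$\int x^j\psi(x)\,dx=\iint(e-u)(u+e)^jf_0(u)f_1(e)\,du\,de.$$
This is 0 for $j\le k$ and 1 for $j=k+1$. □

Now let $\hat\mu$ be assessable over $\mathcal N_k(\kappa)$, by statistics $T_n$. Put
$$g=(y-\hat\mu)\,1\{T_n\le1,\ \|y-\hat\mu\|\le3\sqrt n\},\qquad L_n'=n^{-1}\|\varepsilon-g\|^2,$$
and let $T_n'$ be $T_n$ clipped to $[0,1]$. We have $\|\varepsilon\|^2/n\to1$ in probability. So the event that $T_n\le1$ and $\|y-\hat\mu\|>3\sqrt n$ has probability tending to 0. Hence both $L_n'-T_n'$ and $L_n'-\min(L_n,1)$ tend to 0 in probability. Since $L_n'$ has bounded second moment,
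$$E|L_n'-T_n'|\to0,\qquad E|L_n'-\min(L_n,1)|\to0. \tag{7.1}$$
These expectations are bounded by an absolute constant. Their convergence is uniform if $\hat\mu$ is uniformly assessable.

Fix $s>0$ and $\psi\in\Psi_k$. Let $E_\zeta$ denote expectation when $y\sim N(\zeta,(1+s^2)I)$. Put
$$r_i(y_{-i})=\int\psi(t)\,g_i(t,y_{-i})\,dt,$$
where $t$ stands in the place of $y_i$.

**Lemma 7.2.** *For all real sequences $(\zeta_i)$ and $(w_i)$ with $|w_i|\le1\{|\zeta_i|\le1\}$,*
$$\frac1n\sum_{i=1}^nw_iE_\zeta r_i\to0. \tag{7.2}$$
*The left side is bounded uniformly in $n,\zeta,w$. If $\hat\mu$ is uniformly assessable, the convergence is uniform in $\zeta$ and $w$.*

*Proof.* Let the pairs $(\mu_i,\varepsilon_i)$ be independent, with densities
$$s^{-1}\phi\big((u-\zeta_i)/s\big)\,\phi(e)+c\,w_i\,\Delta(u,e).$$
Choose $c>0$ so that the second term is at most $\kappa/3$ times the first in absolute value. This is possible because $\Delta$ has compact support and $w_i=0$ unless $|\zeta_i|\le1$.

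By (a), these are probability densities, and $y\sim N(\zeta,(1+s^2)I)$ for every $w$. By (b), given the means, the errors are independent with laws in $\mathcal N_k(\kappa)$. Writing $E^w$ for expectation, we get $E^w|L_n'-T_n'|\to0$ from (7.1) and bounded convergence.

The expectations of $T_n'$, $\|g\|^2$ and $\|\varepsilon\|^2$ do not depend on $w$. By (c),
$$E^w(\varepsilon_ig_i)-E^0(\varepsilon_ig_i)=c\,w_iE_\zeta r_i.$$
Therefore
$$\frac{2c}n\Big|\sum_iw_iE_\zeta r_i\Big|=|E^wL_n'-E^0L_n'|\le E^w|L_n'-T_n'|+E^0|L_n'-T_n'|,$$
and all three assertions follow. □

We take $s^2=\tau^2/2$. Split $\tau\xi_i=s\xi_i'+s\xi_i''$ into independent normal parts, and put $\zeta_i=\theta_i+s\xi_i'$. Given $(\theta,\zeta)$, the data then have the law used in Lemma 7.2.

Given $\theta$, the standardized vectors $y$ and $\zeta$ are normal, with coordinatewise correlation $\lambda=s/\sqrt{1+\tau^2}\in(0,1)$. By Mehler's formula, conditional expectation given $\zeta$ acts on square integrable functions of $y$ as the operator $U_\lambda$ that multiplies the Hermite component of degree $d$ by $\lambda^d$. In particular it is injective, also for countably many coordinates.

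### 7.2. Proof of Theorems 3.1 and 5.1(i)

Shift each coordinate of $g$ to the origin and average:
$$\bar g_n=\frac1n\sum_{i=1}^ng_i(y_{1-i},\dots,y_{n-i}).$$
By convexity and stationarity, $E\bar g_n^2\le9$ and $E(\varepsilon_0-\bar g_n)^2\le EL_n'$. Take a subsequence along which $EL_n'$ tends to its lower limit and $\bar g_n$ converges weakly in $L^2$. The limit $\bar g$ is a function of $(y_j)_{j\in\mathbb Z}$. By weak lower semicontinuity and (7.1),
$$\liminf E\min(L_n,1)\ge E(\varepsilon_0-\bar g)^2. \tag{7.3}$$

We show that $\bar g$ is a polynomial in $y_0$. Let $w_0$ be any measurable function of $(\theta,\zeta)$ with $|w_0|\le1\{|\zeta_0|\le1\}$, and let $w_i$ be its shifts. With $p$ the $N(0,1+s^2)$ density, stationarity gives
$$\frac1n\sum_iE(w_ir_i)=E\Big[\frac{w_0\,\psi(y_0)}{p(y_0-\zeta_0)}\,\bar g_n\Big].$$
The left side tends to 0, by Lemma 7.2 and bounded convergence. The factor multiplying $\bar g_n$ is bounded. Hence $E(w_0r)=0$, where
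$$r(y_{-0})=\int\psi(t)\,\bar g(t,y_{-0})\,dt.$$

It follows that $E(r\mid\theta,\zeta)=0$ on $\{|\zeta_0|\le1\}$. This conditional expectation does not involve $\zeta_0$, and the event has positive probability given $\theta$ and $\zeta_{-0}$. So $E(r\mid\theta,\zeta)=0$ almost surely. The Cauchy–Schwarz inequality gives $E(r^2\mid\theta)<\infty$ almost surely. Since $U_\lambda$ is injective, $r=0$ almost surely.

Apply this to $\psi=\chi^{(k+1)}$, with $\chi$ in a countable dense family of smooth test functions. The conditional density of $y_0$ given $y_{-0}$ is positive and continuous, so $\bar g(\cdot,y_{-0})$ is locally integrable. Its distributional derivative of order $k+1$ vanishes. It is therefore a polynomial of degree at most $k$. The coefficients are measurable in $y_{-0}$, being integrals of $\bar g$ against fixed test functions. With (7.3), this proves Theorem 5.1(i).

For $k=1$, write $\bar g=a+by_0$. Since $\varepsilon_0$ is independent of $(\mu_0,y_{-0})$,
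$$E[(\varepsilon_0-\bar g)^2\mid y_{-0}]\ge(1-b)^2+b^2(V-1)\ge1-1/V,$$
where $0\cdot\infty=0$. This proves Theorem 3.1. □

### 7.3. Proof of Lemma 3.1

Here $g$ is as in (3.1), and $C$ denotes constants depending only on $D$. Put $N=n+\|\mu\|^2$ and
$$S_1=\sum b_i\{\varepsilon_i^2-1+\varepsilon_i(\mu_i-a_i)\},\qquad S_2=\sum\{\varepsilon_i^2-1+2\varepsilon_i(\mu_i-a_i)\}.$$
Expanding the square gives
$$L_n-\mathrm{SURE}=\Big(\frac{\|\varepsilon\|^2}n-1\Big)-\frac{2\sum b_i}{n}\cdot\frac{S_1}{\|g\|^2}. \tag{7.4}$$

The summands of $S_1$ and $S_2$ have mean 0 and variance at most $Cm(1+\mu_i^2)$. Two summands more than $2D$ apart are independent. Hence $ES_j^2\le CmN$ for $j=1,2$. Also
$$D^2\|g\|^2\ge\|y-a\|^2=n+\|\mu-a\|^2+S_2\ge\frac N{2D^2+2}+S_2.$$
Thus $\|g\|^2\ge N/C$ outside an event of probability at most $Cm/N$. Chebyshev's inequality, applied to the two terms of (7.4), finishes the proof. □

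### 7.4. Proof of Theorem 3.2

Part (i) follows from Lemma 3.1 and a union bound.

For (ii), the ergodic theorem gives, for each fixed rule,
$$\mathrm{GCV}(h)\to E[b^2(y_0-a)^2]/(Eb)^2\quad\text{in probability}.$$
The fields $\mathcal G_d$ increase to $\sigma(y_{-0})$. So there are rules with $a\to E(y_0\mid y_{-0})$ in $L^2$ and $b\to1/V$ boundedly in probability. Along them the displayed limit tends to $1/E(1/V)$. Since $H_n\to\infty$, part (i) gives $\tilde L_n\le\rho+o_p(1)$.

Let $\hat\mu$ be any assessable estimate. Use $\hat\mu$ if $T_n\le\mathrm{SURE}(\hat h)$, and $\tilde\mu(\hat h)$ otherwise. The combined estimate is assessable, and its loss is $\min(L_n,\tilde L_n)+o_p(1)$. Theorem 3.1 therefore gives $\liminf E\min(L_n,\rho)\ge\rho$. That is, $L_n\ge\rho-o_p(1)$. Taking $\hat\mu=\tilde\mu(\hat h)$ shows that $\tilde L_n\to\rho$. □

### 7.5. Details of Example 4

Pair the indices as $(1,2),(3,4),\dots$, and let $i'$ be the partner of $i$. Build (3.1) from $a_i=\tanh y_{i'}$ and $b_i=1/(2-a_i^2)$. Lemma 3.1 applies. The phase of $\theta$ is almost surely determined by $y_{-0}$. When it agrees with our pairing, $a_i$ and $1/b_i$ are the leave-one-out mean and variance. The factor $\sum b_i/\|g\|^2$ then tends to 1, and the loss tends to $\rho$.

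Let $\Pi$ average within pairs, and put $Q=I-\Pi$. Replace $\tilde\mu$ by $\Pi\tilde\mu$ when $\|Qy\|^2\le n/2+n^{3/4}$. If $\|Q\mu\|^2>2n^{3/4}$, this happens with probability tending uniformly to 0, by Chebyshev's inequality. If $\|Q\mu\|^2\le2n^{3/4}$, then
$$\|\tilde\mu-\mu\|^2-\|\Pi\tilde\mu-\mu\|^2=\|Q\tilde\mu\|^2-2\langle Q\tilde\mu,Q\mu\rangle=\|Q\tilde\mu\|^2+o_p(n).$$
The gain is observable, so the new estimate is uniformly assessable.

The function $y_i-b_i(y_i-a_i)$ is affine in $y_i$ but not in $y_{i'}$, so it is not symmetric. Hence, in the correct phase, $\|Q\tilde\mu\|^2/n$ has a positive limit. When the test on $Qy$ fails, carry out the same construction with the other pairing. The resulting loss tends to a constant below $\rho$ in both phases. □

### 7.6. Proof of Theorem 4.1

*Proof of (i).* Use $g$ and $r_i$ from Section 7.1, with $k=1$. By monotonicity we may assume $\tau'^2\ge\tau^2/2$.

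In Lemma 7.2 take $w_i=\operatorname{sign}(E_\zeta r_i)1\{|\zeta_i|\le1\}$, and average over $\zeta$ given $\theta$. The quantity $E_\zeta r_i$ does not involve $\zeta_i$, and $P\{|\zeta_i|\le1\mid\theta\}$ is bounded below. So, uniformly in $\theta\in[-B,B]^n$,
$$\frac1n\sum\|U_\lambda r_i\|_1\to0,\qquad \frac1n\sum\|r_i\|_2^2\le C. \tag{7.5}$$
The norms are conditional on $\theta$. The second bound follows from the Cauchy–Schwarz inequality and $\|g\|^2\le9n$.

Put $\lambda'=\{(1+\tau'^2)/(1+\tau^2)\}^{1/2}$. Then $\lambda'=\lambda^\beta$ for some $\beta\in(0,1)$, and Hölder's inequality on the Hermite expansion gives
$$\|U_{\lambda'}r\|_2\le\|U_\lambda r\|_2^\beta\,\|r\|_2^{1-\beta}.$$
Nelson's (1973) inequality states that $\|U_\lambda r\|_q\le\|r\|_2$ for $q=1+\lambda^{-2}>2$, in every dimension. Interpolating $L^2$ between $L^1$ and $L^q$, we obtain
$$\|U_{\lambda'}r\|_2\le\|U_\lambda r\|_1^{\omega}\,\|r\|_2^{1-\omega},$$
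with $\omega\in(0,1)$ depending only on $\lambda$ and $\lambda'$. By (7.5) and Hölder's inequality, $n^{-1}\sum\|U_{\lambda'}r_i\|_2\to0$.

Write $y$ as $z$ plus independent normal noise, where $z$ follows model (1.3) at $\tau'$ with the same $\theta$ and $\varepsilon$. Put $G_i(t)=E[g_i(t,y_{-i})\mid z_{-i}]$. Then $\int\psi G_i=U_{\lambda'}r_i$, so
$$\frac1n\sum_iE\Big|\int\psi G_i\Big|\to0\qquad\text{for each }\psi\in\Psi_1. \tag{7.6}$$
By Jensen's inequality, $E(\varepsilon_i-g_i)^2\ge E(\varepsilon_i-G_i(y_i))^2$.

Condition on $z_{-i}$, and let $\nu$ be the conditional law of $\theta_i$. Then $y_i$ has density $p=\nu*N(0,1+\tau^2)$, with variance $V_\nu$ say, and $E(\varepsilon_i\mid y_i)=-(p'/p)(y_i)$. Completing a square, for each $\psi\in\Psi_1$,
$$E[(\varepsilon_i-G_i(y_i))^2\mid z_{-i}]=1+\int(G_i^2p+2G_ip')\ge1-I_\nu(\psi)+2\int\psi G_i, \tag{7.7}$$
where $I_\nu(\psi)=\int(p'-\psi)^2/p$.

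In $L^2(p)$, the orthogonal complement of $\{\psi/p:\psi\in\Psi_1\}$ is the space of affine functions. So $\inf_\psi I_\nu(\psi)$ is the squared norm of the projection of $p'/p$ on that space, which is $1/V_\nu$.

Both $I_\nu(\psi)$ and $V_\nu$ are continuous in $\nu$ on the weakly compact set of laws on $[-B,B]$. Given $\delta>0$, there are therefore $\psi_1,\dots,\psi_J$ with $\min_jI_\nu(\psi_j)\le1/V_\nu+\delta$ for all $\nu$. Finally, $V_\nu\ge\operatorname{Var}(z_i\mid z_{-i})$. So (7.6) and (7.7) give $EL_n'\ge\rho_n(\tau')-\delta-o(1)$. Now use (7.1) and let $\delta\to0$.

*Proof of (ii).* Put $\eta=\tau''^2-\tau^2$ and $z=y+\sqrt\eta Z$, with $Z$ an independent standard normal vector. In model (1.3), compute the functions
$$a_i=E(y_i\mid z_{-i}),\qquad b_i=1/\operatorname{Var}(y_i\mid z_{-i}).$$
They satisfy $|a_i|\le B$ and $0<b_i\le1$. Average over $Z$ to define
$$g_i=E_Z[b_i(y_i-a_i)]=\beta_i(y_{-i})\,y_i-\alpha_i(y_{-i}).$$
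Let $D=B^2+\tau^2+2$. Use the estimate $y-g$ if $\|y\|^2\le Dn$, and $y$ otherwise. By Jensen's inequality its risk is at most
$$n^{-1}\sum E(1-b_i)+o(1)\le\rho_n(\tau'')+o(1).$$

Take $T_n=1+n^{-1}(\|g\|^2-2\sum\beta_i)$ in the first case and $T_n=1$ in the second. Now let $\mu$ be arbitrary, with errors in $\mathcal E(m)$. If $\|\mu\|>(\sqrt D+2)\sqrt n$, the first case has probability tending uniformly to 0. So suppose $\|\mu\|^2=O(n)$. It suffices to show that $E(\sum X_i)^2=o(n^2)$, where
$$X_i=\varepsilon_ig_i-\beta_i=(\varepsilon_i^2-1+\mu_i\varepsilon_i)\beta_i-\varepsilon_i\alpha_i.$$

Let $E_j$ and $\operatorname{Var}_j$ act on $\varepsilon_j$ alone. Since $E_iX_i=0$, for $i\ne j$ we have
$$EX_iX_j=E(X_i-E_jX_i)(X_j-E_iX_j).$$
Hence
$$E\Big(\sum X_i\Big)^2\le\sum_iEX_i^2+\sum_{i\ne j}E\operatorname{Var}_jX_i\le Cm\,(n+\|\mu\|^2)(1+J_n),$$
where $J_n$ is the maximum of $\sum_jE\operatorname{Var}_jF$ over $F\in\{\alpha_i,\beta_i:i\le n\}$.

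Each such $F$ has the form $F(y)=EH(y+\sqrt\eta Z)$ with $|H|\le B+1$. With $e_j$ the $j$th unit vector,
$$F(y+t_je_j)-F(y)=E\big[H(y+\sqrt\eta Z)\big(e^{t_jZ_j/\sqrt\eta-t_j^2/(2\eta)}-1\big)\big].$$
The last factors are orthogonal for different $j$, with squared norms $e^{t_j^2/\eta}-1$. Take $t_j=\varepsilon_j'-\varepsilon_j$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Apply Bessel's inequality to the indices with $|t_j|\le t$, and boundedness of $F$ to the rest. This gives
$$J_n\le C(e^{t^2/\eta}+n/t^2).$$
With $t^2=(\eta/2)\log n$, we get $J_n=O(n/\log n)$, as required. □

### 7.7. Proof of Theorem 5.1(ii)

List the rules $q=\sum_{j\le k}c_jy_0^j$ whose coefficients are rational-valued and measurable for some $\mathcal G_d$. For rule $h$, let $g_i$ be its shift to $i$, and put
$$T_n(h)=1+n^{-1}\sum(g_i^2-2\,\partial g_i/\partial y_i).$$
If $\sum y_i^{2k}\le n^{3/2}$, use $y-g$ with the rule $h\le H_n$ that minimizes $T_n(h)$, and report this minimum. Otherwise use $y$ and report 1.

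Let the errors lie in $\mathcal E_k(m)$. If $\sum\mu_i^{2k}>4^kn^{3/2}$, the first case requires $\sum\varepsilon_i^{2k}>n^{3/2}$. This has probability at most $mn^{-1/2}$.

Suppose instead that $\sum\mu_i^{2k}\le4^kn^{3/2}$. The variables $\varepsilon_ig_i-\partial g_i/\partial y_i$ have mean 0, because the first $k+1$ moments are normal. They are $2d$-dependent, with variances at most $C_hm(1+\mu_i^{2k})$. So $T_n(h)$ estimates the loss of rule $h$ with mean squared error at most $C_h'mn^{-1/2}$. If $H_n\to\infty$ slowly enough, the estimate is uniformly assessable.

In the ergodic model the first case holds with probability tending to 1, and $T_n(h)\to E(\varepsilon_0-q)^2$. The listed rules are dense in the space defining $\rho_k$. To see this, set all the $c_j$ to zero where one of them is large, and then use martingale convergence and $Ey_0^{2k}<\infty$. Thus the loss is at most $\rho_k+o_p(1)$. Since $\rho_k\le1$, part (i) gives convergence to $\rho_k$. □

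### 7.8. Proof of Lemma 6.1

For uniformly bounded variables, (6.1) can be tested against continuous functions and passes to weak limits. So we may assume that $X$ has finite support. The laws on that support with mean 0 and variance $V$ form a polytope whose vertices have at most three atoms. For fixed $V$, mixtures preserve (6.1). So let $X$ take values $x_1<x_2<x_3$ with probabilities $p_1>0$, $p_2\ge0$, $p_3>0$.

For $\{i,j,l\}=\{1,2,3\}$, put
$$q_j(u)=\frac{1+(u-x_i)(u-x_l)}{(x_j-x_i)(x_j-x_l)}.$$
By Lagrange interpolation, the weights $q_j(u)$ on the points $x_j$ have total 1, mean $u$ and variance 1. They form a probability law when $u$ lies in $\mathcal K=\{q_1,q_2,q_3\ge0\}$.

The functional $\ell(f)=(1-1/V)Ef(X)+f(0)/V$ satisfies
$$\ell(q_j)=p_j,\qquad \ell(uq_j)=(1-1/V)x_jp_j. \tag{7.8}$$
It suffices to find a law for $W$ on $\mathcal K$ that agrees with $\ell$ on cubics, and then to set $P\{X=x_j\mid W\}=q_j(W)$. Using the classical device of placing an atom at an end point (Karlin and Studden 1966), we find a law on $\mathcal K$ with mean 0, variance $V-1$ and third moment at least $\ell(u^3)$. Reflection gives one with third moment at most $\ell(u^3)$, and a mixture of the two completes the proof.

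From $E(x_3-X)(X-x_1)\ge0$ we get $-x_1x_3\ge V$. Hence $\{q_2\ge0\}=[a,b]$, where
$$x_1<a<0<b<x_3,\qquad -ab=-x_1x_3-1\ge V-1.$$
At $a$ and $b$ the weight $q_2$ vanishes, so $q_1$ and $q_3$ are positive there. Also, $q_3\le0$ is possible only inside $(x_1,x_2)$, and $q_1\le0$ only inside $(x_2,x_3)$. Thus $\mathcal K$ is $[a,b]$ less at most two open gaps, whose end points lie in $\mathcal K\cap(a,b)$.

Next, $(x_3-b)(b+V/x_3)\le(x_3-b)(b-x_1)=1$. With $c=-(V-1)/b\in[a,0)$, this gives
$$b\ge(1-1/V)x_3,\qquad b+c\ge x_3-V/x_3\ge EX^3/V. \tag{7.9}$$
The last inequality restates $E(x_3-X)(X+V/x_3)^2\ge0$.

Let $\nu_0$ be the law on $\{c,b\}$ with mean 0. It has variance $V-1$ and third moment $(V-1)(b+c)\ge\ell(u^3)$. If $c\in\mathcal K$, we are done.

Otherwise $c$ lies between the roots $c_1<c_2$ of $q_j$, for $j=1$ or $j=3$. Let $\nu$ be the signed measure on $\{c_1,c_2,b\}$ that agrees with $\nu_0$, and hence with $\ell$, on quadratics. Its masses at $c_1$ and $c_2$ are positive, because the corresponding Lagrange polynomials are positive at $c$ and vanish at $b$. Its mass at $b$ is $p_j/q_j(b)>0$. So $\nu$ is a law on $\mathcal K$.

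The cubic $f(u)=(b-u)q_j(u)$ vanishes on the support of $\nu$. By (7.8) and (7.9),
$$\ell(f)=p_j\{b-(1-1/V)x_j\}\ge0=\int f\,d\nu.$$
Its leading coefficient is negative, so $\int u^3d\nu\ge\ell(u^3)$. □

### 7.9. Proof of Theorem 6.1

The case $V=1$ is trivial, so suppose $V>1$. Fix $0<\eta<1$ and a large $t$. Let $t'\in(0,1)$ solve $t'\phi(t')=t\phi(t)$. A standard normal $Z$ then has mean 0 and variance 1, both given $\{t'\le|Z|\le t\}$ and given its complement.

For one coordinate, write $\varepsilon=\sqrt{1-\eta}\,Z+\sqrt\eta\,Z'$ with independent standard normals. Put
$$X=\theta+\sqrt{1-\eta}\,Z,\qquad J=1\{|\theta|\le t,\ t'\le|Z|\le t\}.$$
Given $J=1$, the variable $X$ is bounded, with variance $V_1>1-\eta$. On this event, construct $W$ from $X$ by Lemma 6.1, recentered and rescaled so that $\operatorname{Var}(X\mid W,J=1)=1-\eta$. On $J=0$, put $W=\theta$.

Given $(W,J)$, the variable $\varepsilon^*=X-W+\sqrt\eta Z'$ has mean 0 and variance 1. Its fourth moment and its density are bounded by constants. Taking independent copies, we have $y_i=f_{n,i}+W_i+\varepsilon_i^*$. Condition on all the $(W_i,J_i)$. Honesty and Fatou's lemma give
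$$\liminf P\{n^{-1}\|f+W-\hat\mu\|^2\le R_n\}\ge1-\alpha. \tag{7.10}$$

Now condition instead on all the $(X_i,Z_i',J_i)$, which determine $y$. The variables $D_i=J_i\{W_i-E(W_i\mid X_i,J_i)\}$ are then independent, centered and bounded. The vector $d$ with $d_i=J_i(f_{n,i}+W_i-\hat\mu_i)-D_i$ is fixed by the conditioning. Hence, with $0/0=0$,
$$\|f+W-\hat\mu\|^2\ge\|D+d\|^2\ge\|D\|^2-\frac{\langle D,d\rangle^2}{\|d\|^2}=nED_1^2+o_p(n).$$
By the linear regression in (6.1),
$$ED_1^2=P\{J=1\}\,(1-\eta)\Big(1-\frac{1-\eta}{V_1}\Big).$$
This tends to $1-1/V$ as $t\to\infty$ and $\eta\to0$. Choose $t$ and $\eta$ so that it exceeds $1-1/V-\delta$, and apply (7.10). □
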